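# The exact order of the multiplier error for a class of linear-convex feedback control problems with expected integral state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Liu proved first order convergence of the multiplier in a gradient projection method for deterministic controls, and observed the same order in an experiment with feedback controls. We determine how far this observation extends. For each $\theta\in[0,1]$ we construct a problem with three states, linear dynamics and convex costs whose multiplier error is at least $cN^{-(1+\theta)/2}$ on every time grid, deterministic or adaptive, with at most $N$ steps on average. The costs have Lipschitz gradients and, for $\theta>0$, $\theta$-Hölder Hessians. For $\theta<1$, a second example has smooth state costs and obeys the same bound on fine uniform grids.

Matching upper bounds on uniform grids are proved for linear dynamics and convex costs with Lipschitz gradients, the control cost being strongly convex. For $\theta>0$ they also require $\theta$-Hölder Hessians, a state-independent diffusion, and a quadratic cost for the controls in the diffusion. These controls must be absent from the drift unless the state costs have bounded gradients.

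## 1 Introduction

This work concerns the time discretization of stochastic optimal control problems (SOCPs) with feedback controls and an expected integral state constraint. Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\{\mathcal F_t\}$, and let $\mathcal U=L^2_{\mathcal F}([0,T]\times\Omega;\mathbb R^m)$. The problem is
$$
\min_{u\in\mathcal U}\ J(u):=\mathbb E\Big[\int_0^T\big(h(y_t)+j(u_t)\big)dt+k(y_T)\Big],\tag{1.1}
$$
where the state solves
$$
dy_t=\big(A(t)y_t+B(t)u_t+f_0(t)\big)dt+\sigma(y_t,u_t)\,dW_t,\qquad y_0=y^0\in\mathbb R^n,\tag{1.2}
$$
and its first component satisfies
$$
G(u):=\int_0^T\mathbb E[y^1_t]\,dt-\delta\le0 .\tag{1.3}
$$

Building on [2], Wang and Liu [1] introduced a gradient projection method that enforces (1.3) through an explicit multiplier. Their analysis treats deterministic controls. It assumes that $J'$ is Lipschitz and uniformly monotone, and that the optimal control $u^*$ and $J'(u^*)$ are Lipschitz in time. The errors of the control and the multiplier are then $O(\Delta t)$ plus the error of the gradient solver [1, Theorems 4.2 and 4.3]. An optimal feedback control usually has Brownian roughness, so this argument does not apply to it. Nevertheless, a linear-quadratic experiment [1, Example 5.4] gives a first order multiplier, and first order convergence for feedback problems is inferred there.

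Earlier estimates for piecewise constant feedback controls concern the value and the control. For Lipschitz data, Krylov [3] obtained order $1/6$ for the value, and Jakobsen, Picarelli and Reisinger [4] obtained $1/4$. For linear-convex problems with uncontrolled diffusion, Reisinger, Stockinger and Zhang [5] obtained order $1/2$ for the value and $1/4$ for the control, by extending the path regularity of [6]. The multiplier is, up to sign, the derivative of the value in $\delta$, so these estimates do not determine its order. We know of no earlier sharp result for it in the feedback setting.

We show that the order is $(1+\theta)/2$ in the following sense. Here $\theta=0$ refers to costs with Lipschitz gradients, and $\theta\in(0,1]$ to costs whose Hessians are also $\theta$-Hölder.

- For each $\theta\in[0,1]$, one problem with $n=3$, $m=2$, $d=1$ has multiplier error at least $cN^{-(1+\theta)/2}$ on every grid of stopping times with at most $N$ steps on average (Theorem 3.5). The state and adjoint equations are solved exactly, so a better solver does not remove this error.
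- For $\theta<1$ the same bound occurs on fine uniform grids when all derivatives of $h$ and $k$ of order at least two are bounded (Theorem 3.6). For $\theta=0$ it suffices to charge positive and negative controls at different quadratic rates.
- The error on uniform grids is $O(N^{-1/2})$ for the linear-convex problems of Assumption 2.1. It is $O(N^{-(1+\theta)/2})$ under the additional structure of Assumption 2.2 (Theorem 4.6). The examples belong to these classes.

The mechanism is the error of discrete hedging. A step control spreads the terminal state by $N^{-1/2}$ across a surface on which the optimal state lies, and an asymmetric cost turns this spread into a bias. That random grids cannot improve the mean-square hedging rate is due to Geiss and Geiss [7]. We need an $L^1$ version, which we obtain by a free-knot argument in the spirit of [8]. Discrete hedging under an asymmetric loss was studied in [9].

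The upper bound uses Aubin–Nitsche duality. To control the dual solution without ellipticity, we adapt three known devices: the subsolution property of second derivatives [10], Meyers' interpolation argument [11], and the slicing of BMO martingales [12].

Section 2 gives the assumptions and optimality conditions. Section 3 introduces the discretization and proves the lower bounds. Section 4 proves the upper bounds.

## 2 Optimality condition system

We use the following notation.

- $(u,u')=\mathbb E\int_0^Tu\cdot u'\,dt$, with norm $\|u\|$.
- $\|\cdot\|_q$ is the norm of $L^q(\Omega)$, and $\|u\|_{\mathcal H^q}=\|(\int_0^T|u|^2dt)^{1/2}\|_q$.
- $|\cdot|$ is the Euclidean norm, also for matrices and tensors.
- $c,C$ are positive constants independent of the grids.

**Assumption 2.1.** The functions $A,B,f_0$ are deterministic and Lipschitz, and $\sigma(y,u)=\Gamma y+Du+\sigma_0\in\mathbb R^{n\times d}$ is affine. The costs $h,j,k$ are convex with Lipschitz gradients, and $j-\frac{C_2}2|\cdot|^2$ is convex for some $C_2>0$. The functional $G$ is not constant.

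**Assumption 2.2.** Let $\theta\in(0,1]$. The control splits as $u=(v,w)$, where either block may be empty, and:

- $\sigma=Dw+\sigma_0$ and $j(u)=j_1(v)+\frac12|w|^2$;
- the Hessians of $h,k,j_1$ are uniformly $\theta$-Hölder;
- either $w$ does not enter the drift, or $\nabla h$ and $\nabla k$ are bounded.

Under Assumption 2.1, $J'$ is Lipschitz with some constant $C_1$ and uniformly monotone with constant $C_2$. As in [1],
$$
G(u)=G(0)+(g,u),\qquad g=B^\top\psi,\qquad -\psi'=(1,0,\dots,0)^\top+A^\top\psi,\quad\psi(T)=0 .
$$
Let $\mathcal V\subset\mathcal U$ be a closed subspace with orthogonal projection $\mathcal P$, and suppose $\mathcal Pg\ne0$. On $\mathcal V$ we minimize a strongly convex functional over a half-space. The minimizer and its multiplier are therefore the unique solution $(u^{\mathcal V},\mu^{\mathcal V})\in\mathcal V\times\mathbb R$ of
$$
\mathcal P\big(J'(u)+\mu g\big)=0,\qquad \mu\ge0,\qquad G(u)\le0,\qquad \mu G(u)=0.\tag{2.1}
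$$
For $\mathcal V=\mathcal U$ we write $(u^*,\mu^*)$.

**Lemma 2.1.** Under Assumption 2.1, let $\tilde u$ minimize $J+\mu^*G$ over $\mathcal V$. Then
$$
\|\tilde u-u^*\|\le\frac{C_1}{C_2}\operatorname{dist}(u^*,\mathcal V),\qquad
|\mu^{\mathcal V}-\mu^*|\le\frac{C_1^2}{C_2\|\mathcal Pg\|^2}\,|(g,\tilde u-u^*)| .
$$

*Proof.* The difference $J'(\tilde u)-J'(u^*)$ is orthogonal to $\mathcal V$. Hence $C_2\|\tilde u-u^*\|^2\le(J'(\tilde u)-J'(u^*),\mathcal Pu^*-u^*)$, which gives the first bound.

Put $\nu=\mu^{\mathcal V}-\mu^*$. Since $\mathcal P(J'(u^{\mathcal V})-J'(\tilde u))=-\nu\mathcal Pg$, we have
$$
|\nu|\,\|\mathcal Pg\|\le C_1\|u^{\mathcal V}-\tilde u\|,\qquad C_2\|u^{\mathcal V}-\tilde u\|^2\le\nu(g,\tilde u-u^{\mathcal V}).
$$
By (2.1), $\nu(g,u^{\mathcal V}-u^*)=-\mu^*G(u^{\mathcal V})-\mu^{\mathcal V}G(u^*)\ge0$. Thus $\nu(g,\tilde u-u^{\mathcal V})\le\nu(g,\tilde u-u^*)$, and the second bound follows. ∎

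## 3 Temporal discretization for feedback control and lower bounds

### 3.1 Gradient projection on a general grid

A *grid* $\pi$ is a sequence of stopping times $0=\tau_0\le\tau_1\le\dots\le T$ such that $\#\pi:=\min\{l:\tau_l=T\}$ is finite almost surely. Let $U_\pi$ consist of the $u\in\mathcal U$ that equal an $\mathcal F_{\tau_l}$-measurable variable on each $[\tau_l,\tau_{l+1})$. The orthogonal projection onto $U_\pi$ of any $f\in L^2([0,T]\times\Omega)$ is
$$
(\mathcal Pf)_t=\frac{\mathbb E[\int_{\tau_l}^{\tau_{l+1}}f_s\,ds\mid\mathcal F_{\tau_l}]}{\mathbb E[\tau_{l+1}-\tau_l\mid\mathcal F_{\tau_l}]},\qquad t\in[\tau_l,\tau_{l+1}).\tag{3.1}
$$
It preserves positivity and $\mathbb E\int f\,dt$. We write $(u^\pi,\mu^\pi)$ for the solution of (2.1) on $U_\pi$. For the uniform grid with $\Delta t=T/N$ we write $U_N$ and $(u^N,\mu^N)$.

With exact gradients, the iteration of [1] on $U_\pi$ reads
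$$
u^{i+1/2}=u^i-\rho\mathcal PJ'(u^i),\qquad \mu^i=\frac{\max\{G(u^{i+1/2}),0\}}{\rho\|\mathcal Pg\|^2},\qquad u^{i+1}=u^{i+1/2}-\rho\mu^i\mathcal Pg .
$$
It is a contraction for $0<\rho<2C_2/C_1^2$, and $(u^i,\mu^i)\to(u^\pi,\mu^\pi)$. Thus $\mu^\pi-\mu^*$ is the error that remains after convergence.

### 3.2 Two examples

Take $T=1$, $d=1$, $y=(S,X,Z)$, $y^0=0$, $u=(v,w)$ and
$$
dS_t=v_t\,dt,\qquad dX_t=w_t\,dW_t,\qquad dZ_t=dW_t,\qquad \int_0^1\mathbb E[S_t]\,dt\le0.\tag{3.2}
$$
The $w$-component of $g$ vanishes, so in this section we write $g(t)=1-t$. Since $X$ and $Z$ are centred, (3.2) also fits the componentwise constraint of [1], with $\delta=(0,1,1)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. For small $\varepsilon>0$ and for $\eta\in(0,1]$ put
$$
F(Z)=\varepsilon\sin Z,\qquad Y=\eta S+X,\qquad \Phi(Y,Z)=Y-\chi(Y)F(Z).
$$
Then $\frac12\le\partial_Y\Phi\le\frac32$ and $\Phi(F(Z),Z)=0$. The costs are
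$$
h=-S,\qquad j=j_1(v)+\tfrac12w^2,\qquad k=\tfrac12(X^2+Z^2)-2X\chi(X)F(Z)+\phi(\Phi(Y,Z)).\tag{3.3}
$$
For $\theta\in[0,1]$, let $\phi_\theta\in C^1(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $\phi_\theta''(s)=\min\{1,(2s)^\theta\}$ for $s>0$. Its derivative is convex and nondecreasing, and
$$
0\le\phi_\theta'(s)\le |s|^{1+\theta}\ \ (s\in\mathbb R),\qquad \phi_\theta'(s)\ge\tfrac12s^{1+\theta}\ \ (0\le s\le\tfrac12).\tag{3.4}
$$

**Example 3.1.** Take $\eta=1$, $\phi=\phi_\theta$ and $j_1(v)=v^2/2$.

**Example 3.2.** Take $\phi(s)=s^2/2$. Let $j_1(0)=0$, and let $j_1'$ be the inverse of $r\mapsto r+\phi_\theta'(r)$. All derivatives of $h$ and $k$ of order at least two are then bounded. For $\theta=0$, $j_1(v)$ equals $v^2/2$ for $v\le0$ and $v^2/4$ for $v\ge0$.

**Lemma 3.3.** There is $\varepsilon>0$, independent of $\eta$ and $\theta$, such that both examples satisfy Assumption 2.1, and also Assumption 2.2 when $\theta>0$. The constants $C_1,C_2$ can be chosen independent of $\eta$. In both examples
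$$
\mu^*=1,\qquad v^*=0,\qquad w^*_t=H_t:=\varepsilon e^{-(1-t)/2}\cos W_t .
$$

*Proof.* For small $\varepsilon$, the first two terms of $k$ have Hessian at least $\frac12I$ in $(X,Z)$. The second derivative of $\phi\circ\Phi$ in the direction $(\alpha,\beta)$ is, almost everywhere,
$$
\phi''(\Phi)\,(\alpha\partial_Y\Phi+\beta\partial_Z\Phi)^2+\phi'(\Phi)\,\nabla^2\Phi[(\alpha,\beta),(\alpha,\beta)].
$$
The first term is nonnegative. The second vanishes for $|Y|\ge2$ and is at least $-C\varepsilon\beta^2$ for $|Y|\le1$.

For $1<|Y|<2$ the second term is at least $-C\varepsilon(\alpha^2+\beta^2)$, and $|\Phi|>\frac12$. There, either both terms vanish, or $\phi''(\Phi)=1$ and the first term is at least $\alpha^2/8-\varepsilon^2\beta^2$. The sum is therefore at least $-C\varepsilon\beta^2$ everywhere, and $k$ is convex for small $\varepsilon$.

The same formula shows that $\nabla^2k$ is bounded, and $\theta$-Hölder when $\theta>0$. In Example 3.2, $j_1''=1/(1+\phi_\theta''\circ j_1')$ lies in $[\frac12,1]$ and has the same regularity.

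By Itô's formula, $F(W_1)=\int_0^1H\,dW$. The control $(0,H)$ thus gives $S=0$, $X_1=F(W_1)$, $\partial_Sk(y_1)=0$ and $\partial_Xk(y_1)=-F(W_1)$. In $J+G$ the running terms in $S$ cancel. Its derivative at $(0,H)$ in the direction $(v,w)$ is
$$
(H,w)-\mathbb E\Big[F(W_1)\int_0^1w\,dW\Big]=0 .
$$
Since $G(0,H)=0$, system (2.1) holds with $\mu=1$. ∎

We fix this $\varepsilon$ from now on.

### 3.3 Lower bounds for the multiplier

We use Burkholder's weak type inequality [13]. For a continuous square integrable martingale $e$ with $e_0=0$, it states that $s\,\mathbb P(\langle e\rangle_t\ge s^2)\le C\,\mathbb E|e_t|$ for all $s>0$.

**Lemma 3.4.** There is $c_0\in(0,1]$ with the following property. Let $\mathbb E[\#\pi]\le N$, $(v,w)\in U_\pi$ and $e_t=\int_0^t(w-H)\,dW$. Then
$$
\mathbb E|e_t|\ge c_0N^{-1/2}\qquad\text{for }t\ge\tfrac12 .
$$

*Proof.* The hypothesis weakens as $N$ grows, so it suffices to treat large $N$. Let $\Omega_0$ be the event that $W_t\in[\pi/6,5\pi/6]$ for all $t\in[\frac14,\frac12]$. Write $\mathbb P(\Omega_0)=4p>0$ and $K=\lceil N/p\rceil$. Divide $[\frac14,\frac12]$ into $4K$ cells of length $l=1/(16K)$.

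For a cell $I$ put $\gamma_I=l^{-3}\int_I\int_I|W_t-W_s|^2ds\,dt$. This variable is positive almost surely, and its law depends on neither $I$ nor $l$. Choose $\alpha>0$ with $\mathbb P(\gamma_I<\alpha)\le p/4$.

By Markov's inequality, the probability that more than $K$ cells have $\gamma_I<\alpha$ is at most $p$. Likewise $\mathbb P(\#\pi>K)\le p$. So with probability at least $2p$, the event $\Omega_0$ occurs and there are $2K$ cells on which $w$ is constant and $\gamma_I\ge\alpha$.

On $\Omega_0$ we have $|H_t-H_s|\ge c|W_t-W_s|-Cl$ within each cell. Each of these $2K$ cells therefore satisfies
$$
\int_I|w-H|^2dt\ge\frac1{2l}\int_I\int_I|H_t-H_s|^2ds\,dt\ge cl^2-Cl^3 .
$$
Hence $\mathbb P(\langle e\rangle_{1/2}\ge c/N)\ge2p$ for large $N$. Burkholder's inequality gives the claim at $t=\frac12$, and $\mathbb E|e_t|$ is nondecreasing in $t$. ∎

**Theorem 3.5.** Let $\theta\in[0,1]$. In Example 3.1 there is $c>0$ such that, for every $N\ge1$ and every grid with $\mathbb E[\#\pi]\le N$,
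$$
|\mu^\pi-\mu^*|\ge cN^{-(1+\theta)/2}.
$$

*Proof.* Put $\nu=\mu^\pi-1$ and $u^\pi=(v,w)$. If $\mu^\pi=0$ then $|\nu|=1$, so we may assume that the constraint is active. Let
$$
\zeta=\partial_Sk(y_1)=\phi_\theta'(\Phi)\,\partial_Y\Phi\ge0,
$$
regarded also as a process constant in time. The $v$-component of (2.1) is
$$
v=-\nu\mathcal Pg-\mathcal P\zeta.\tag{3.5}
$$
We have $\int_{\tau_l}^{\tau_{l+1}}g\,dt\ge\frac12(1-\tau_l)(\tau_{l+1}-\tau_l)$, so (3.1) gives $\mathcal Pg\ge g/2$. Inserting (3.5) into $(g,v)=0$ yields
$$
-\nu\|\mathcal Pg\|^2=\mathbb E\Big[\zeta\int_0^1\mathcal Pg\,dt\Big]\ge\tfrac14\mathbb E\zeta .
$$
Since $\|\mathcal Pg\|^2\le\|g\|^2=\frac13$, this and (3.5) give
$$
\mathbb E\zeta\le\tfrac43|\nu|,\qquad \mathbb E|S_1|\le\tfrac12|\nu|+\mathbb E\zeta\le2|\nu|.\tag{3.6}
$$

Set $R=Y_1-F(W_1)=S_1+e_1$. If $|\nu|\ge c_0N^{-1/2}/8$, we are done. Otherwise, since $\mathbb Ee_1=0$, Lemma 3.4 and (3.6) give
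$$
\mathbb ER_+\ge\tfrac12\mathbb E|e_1|-\mathbb E|S_1|\ge\tfrac14c_0N^{-1/2}.
$$
The bounds on $\partial_Y\Phi$ imply $\zeta\ge\frac12\phi_\theta'(R_+/2)$. By Jensen's inequality and (3.4),
$$
\tfrac43|\nu|\ge\mathbb E\zeta\ge\tfrac14\big(\tfrac18c_0N^{-1/2}\big)^{1+\theta}.\qquad∎
$$

The estimate of the gradient error in [1] assumes higher smoothness of $h$ and $k$, but not of $j$. The next result shows that such smoothness does not restore first order for feedback controls.

**Theorem 3.6.** Let $\theta\in[0,1)$, and fix a sufficiently small $\eta>0$ in Example 3.2. Then, for all large $N$,
$$
|\mu^N-\mu^*|\ge\eta^3N^{-(1+\theta)/2}.
$$

*Proof.* The constants below are independent of $\eta$. Put $\lambda=N^{-1/2}$ and $\nu=\mu^N-1$, and suppose that $|\nu|<\eta^3\lambda^{1+\theta}$. Then the constraint is active, and $|\nu|\le\eta(\eta\lambda)^{1+\theta}$.

**Step 1.** The control $u^N$ minimizes $J+\mu^NG$ over $U_N$, so $\|u^N-\tilde u\|\le C|\nu|$. The formula for $H$ gives $\operatorname{dist}(u^*,U_N)\le C\lambda$. By Lemma 2.1, the variable $R=Y_1-F(W_1)=\eta S_1+e_1$ satisfies $\|R\|_2\le C\lambda$.

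Write $\partial_Sk(y_1)=\eta\zeta$ with $\zeta=\Phi\,\partial_Y\Phi$. Then $|\zeta|\le C|R|$. Also $\zeta=R$ unless $|Y_1|>1$, in which case $|R|\ge\frac12$. Hence
$$
\|\zeta\|_2\le C\lambda,\qquad\mathbb E|\zeta-R|\le C\,\mathbb ER^2\le C\lambda^2.\tag{3.7}
$$

**Step 2.** Let $t_l=l/N$, and let $\bar g_l$ be the mean of $g$ on $[t_l,t_{l+1})$. The $v$-component of (2.1) is
$$
v_l=r_l+\phi_\theta'(r_l),\qquad r_l=-\nu\bar g_l-\eta\,\mathbb E[\zeta\mid\mathcal F_{t_l}].\tag{3.8}
$$
Thus $\|r_l\|_2\le C\eta\lambda$ and $\mathbb E|S_1|\le C\eta\lambda$. By (3.4), $\kappa_l:=\mathbb E\phi_\theta'(r_l)$ lies in $[0,C(\eta\lambda)^{1+\theta}]$.

Summing (3.8) gives $\mathbb ES_1=-\nu/2-\eta\mathbb E\zeta+\Delta t\sum_l\kappa_l$. By (3.7), $\mathbb E\zeta=\eta\mathbb ES_1+O(\lambda^2)$. Eliminating $\mathbb ES_1$, we find
$$
|\mathbb E\zeta|\le C\eta(\eta\lambda)^{1+\theta}+C\lambda^2.\tag{3.9}
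$$

**Step 3.** By (3.7) and (3.8), $\mathbb E|r_l+\eta e_{t_l}|\le C\eta^3\lambda+C\eta\lambda^2$. For $t_l\ge\frac12$, small $\eta$ and large $N$, Lemma 3.4 gives $\mathbb E(r_l)_+\ge c_0\eta\lambda/4$. Jensen's inequality and (3.4) then give $\kappa_l\ge c(\eta\lambda)^{1+\theta}$.

The active constraint reads $\nu\|\mathcal Pg\|^2=\Delta t\sum_l\bar g_l\kappa_l-\frac\eta2\mathbb E\zeta$. With (3.9), it implies
$$
\eta(\eta\lambda)^{1+\theta}\ge|\nu|\ge(c-C\eta^2)(\eta\lambda)^{1+\theta}-C\lambda^2 .
$$
Since $\theta<1$, this is impossible when $\eta$ is small and $N$ is large. ∎

**Remark 3.7.** For step controls in (3.2), the Euler method and the trapezoidal rule for the constraint are exact. The backward scheme of [1], with exact conditional expectations, gives the same optimality system except that $1-t_l$ replaces $\bar g_l$ in (3.5) and (3.8). Both proofs apply to that system.

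**Remark 3.8.** By (2.1) and strong convexity, a uniform change of size $s$ in $J'$ changes $\mu^*$ and $\mu^N$ by $O(s)$. We may thus mollify Example 3.1, with $\theta=0$, at a small multiple of $N^{-1/2}$ and keep the lower bound. Even for $C^\infty$ costs, an estimate whose constant involves only the bounds in Assumption 2.1 cannot have order above $1/2$.

## 4 Auxiliary Euler scheme and error estimates

Assumption 2.1 holds throughout this section, and $\theta=0$ unless Assumption 2.2 is imposed. We first prove time regularity of the optimal control, then of its derivative in the multiplier, and finish by duality.

### 4.1 Auxiliary Euler scheme

Let $\Delta t\le1$, $\lambda=\sqrt{\Delta t}$ and $\Lambda=\lambda^{\theta-1}$. Convolve $h,j,k$ with an even, nonnegative, smooth kernel of radius $\lambda$. The assumptions are preserved with uniform constants. The gradients change by at most $C\lambda^{1+\theta}$, and the third derivatives become bounded by $C\Lambda$. We use these smoothed costs until the last step of the section, keeping the original $\mu^*$.

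Let $M$ be $N$ times a large power of two, $\tau=T/M$ and $t_i=i\tau$. Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{t_i}]$ and $\bar X_i=\mathbb E_iX_{i+1}$. Constants are independent of $M$ and $N$.

We adjoin the multiplier to the state as a constant component, $x=(y,\mu)$, and extend the coefficients by zero. The scheme and its running cost are
$$
x_{i+1}=x_i+\tau(Ax_i+Bu_i+f_0)+\sigma(x_i,u_i)\Delta W_i,\qquad
\ell_i(x,u)=h(y)+j(u)+\mu\,g(t_i)\cdot u+\kappa\mu^2 .
$$
The coefficients are evaluated at $t_i$, and $\kappa=\max|g|^2/C_2$ makes $\ell_i$ convex. Let $L_M(u)=\mathbb E[\tau\sum_i\ell_i+k]$ be the cost of $u\in U_M$ from $x_0=(y^0,\mu^*)$.

Dynamic programming gives $V_M=k$ and $V_i(x)=\min_uQ_i(x,u)$, where $Q_i=\tau\ell_i+\mathbb E_iV_{i+1}(x_{i+1})$. Since $\nabla^2_{uu}Q_i\ge C_2\tau I$, induction shows that $V_i$ is convex, and that $V_i$ and the minimizer are smooth with derivatives of polynomial growth.

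Along an optimal trajectory $(x_i,u_i)$, let $p_i,P_i,R_i$ be the first three derivatives of $V_i$. Let $K_i$ be the derivative of the minimizer, and put $\sigma_i=\sigma(x_i,u_i)$. Then
$$
P_i[\xi,\xi]=\min_z\nabla^2Q_i[(\xi,z),(\xi,z)],\tag{4.1}
$$
with minimizer $z=K_i\xi$. Comparison with $z=0$ gives
$$
P_i[\xi,\xi]+C_2\tau|K_i\xi|^2\le C\tau|\xi|^2+\mathbb E_iP_{i+1}[\xi',\xi'],\qquad \xi'=\xi+\tau A\xi+(\Gamma\xi)\Delta W_i.\tag{4.2}
$$
This holds at every starting point, so $0\le\nabla^2V_i\le CI$ by Gronwall's lemma. The zero control gives $V_i\le C$ on the unit ball, and strong convexity gives $V_i(0)\ge-C$. By convexity, $|\nabla V_i(x)|\le C(1+|x|)$.

Gaussian integration by parts gives $\mathbb E_i[p_{i+1}\Delta W_i^\top]=\tau\bar P_i\sigma_i$. The optimality conditions are therefore
$$
\nabla j(u_i)+\mu g+B^\top\bar p_i+D^*(\bar P_i\sigma_i)=0,\tag{4.3}
$$
$$
p_i=\bar p_i+\tau\big(\nabla_x\ell_i+A^\top\bar p_i+\Gamma^*(\bar P_i\sigma_i)\big),\tag{4.4}
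$$
where $*$ denotes the adjoint. Multiplying (4.3) by $u_i$ yields $C_2|u_i|\le C(1+|x_i|+\sqrt\tau|u_i|)$. For small $\tau$ we get $|u_i|\le C(1+|x_i|)$, so $\max_i|x_i|$ has bounded moments of all orders.

Call an adapted sequence $X$ *$\alpha$-regular* if, for every $q\in[2,\infty)$,
$$
\big\|\max_i|X_i|\big\|_q+\Big\|\Big(\sum_l|X_{b_l}-X_{a_l}|^2\Big)^{1/2}\Big\|_q\le C_q\alpha
$$
for all deterministic indices $a_1\le b_1\le a_2\le\cdots$. *Regular* means $1$-regular. Put $d_i(X)=|\bar X_i-X_i|$ and $s_i(X)^2=\mathbb E_i|X_{i+1}-\bar X_i|^2$.

**Lemma 4.1.**

(a) The product of an $\alpha$-regular and a $\beta$-regular sequence is $\alpha\beta$-regular. If $\|\sum_i|X_i|\|_q\le C_q\alpha$ for all $q$, then $X$ is $\alpha$-regular.

(b) If $X_M$ and $\sum_id_i(X)$ have bounded moments of all orders, then $X$ and $\bar X$ are regular.

(c) Let $\hat X$ be $X$ frozen at the left end of each interval of length $\Delta t$. If $X$ is $\alpha$-regular, then $\|X-\hat X\|_{\mathcal H^q}\le C_q\alpha\sqrt{\Delta t}$.

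(d) If $\omega_i\ge0$ is adapted and $\mathbb E_a\sum_{i\ge a}\omega_i\le\beta$ for all $a$, then $\mathbb E_a(\sum_{i\ge a}\omega_i)^r\le r!\,\beta^r$ for all integers $r\ge1$.

(e) Suppose that $|X_i|\le C$ and, for all $a$,
$$
\mathbb E_a\sum_{i\ge a}d_i(X)\le C+C\Big(\mathbb E_a\sum_{i\ge a}s_i(X)^2\Big)^{1/2}.
$$
Then $\sum_i(d_i(X)+s_i(X)^2)$ has bounded moments of all orders, and $X,\bar X$ are regular.

*Proof.* Part (a) follows from the Hölder and triangle inequalities. For (b), apply the Doob and Burkholder inequalities to the martingale in the Doob decomposition of $X$, and apply (a) to $\bar X-X$.

For (c), let $L=M/N$. Then $\int|X-\hat X|^2dt$ is $\Delta t$ times the average over $0\le r<L$ of $\sum_l|X_{lL+r}-X_{lL}|^2$. Apply Minkowski's inequality in $L^{q/2}$.

For (d), bound the power by $r!\sum_{i_1\le\dots\le i_r}\omega_{i_1}\cdots\omega_{i_r}$ and condition successively.

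For (e), note that $s_i^2\le\mathbb E_i|X_{i+1}|^2-|X_i|^2+Cd_i$. Summing and using the hypothesis gives $\mathbb E_a\sum_{i\ge a}(d_i+s_i^2)\le C$. Now apply (d) and (b). ∎

**Lemma 4.2.** The sequence $P$ satisfies the hypothesis of Lemma 4.1(e), and $x,u,\sigma$ are regular.

*Proof.* Expand the right side of (4.2) and use $\mathbb E_i\Delta W_i=0$. This gives $\bar P_i-P_i\ge-C(\tau+\sqrt\tau s_i(P))I$. The norm of a nonnegative matrix is at most its trace, so
$$
d_i(P)\le\operatorname{tr}(\bar P_i-P_i)+C(\tau+\sqrt\tau s_i(P)).
$$
The traces telescope under $\mathbb E_a$, and Cauchy–Schwarz gives the hypothesis of (e). Thus $\bar P$ is regular. By (4.4) and Lemma 4.1(b), so are $x$ and $\bar p$.

The map $u\mapsto\nabla j(u)+D^*(\bar P_aDu)$ is uniformly monotone. Subtracting (4.3) at two indices therefore gives
$$
|u_b-u_a|\le C\big(|x_b-x_a|+|\bar p_b-\bar p_a|\big)+C\big(1+\max_i|x_i|\big)\big(|\bar P_b-\bar P_a|+|t_b-t_a|\big).
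$$
Hence $u$ and $\sigma$ are regular. ∎

### 4.2 Regularity of the dual solution

In this subsection Assumption 2.2 holds. Start the scheme at time $t_a$ from any point $x$ whose last component is $\mu^*$. Differentiating the optimal pair in a unit direction $\xi_a$ gives
$$
z_i=K_i\xi_i,\qquad\xi_{i+1}=\xi_i+\tau(A\xi_i+Bz_i)+(Dz_i^w)\Delta W_i.\tag{4.5}
$$
Superscripts $v,w,\mu$ denote components. By (4.1),
$$
P_a[\xi_a,\xi_a]=\mathbb E\Big[\tau\sum_{i\ge a}\nabla^2\ell_i[(\xi_i,z_i),(\xi_i,z_i)]+\nabla^2k[\xi_M,\xi_M]\Big],\tag{4.6}
$$
and $z$ minimizes the right side over all adapted inputs in the second equation of (4.5).

Put $\omega_i=\tau(1+|K_i|^2)$. Since $\Gamma=0$, (4.2) gives
$$
\mathbb E_a\sum_{a\le i<b}\omega_i\le C_2^{-1}\operatorname{tr}\mathbb E_a[P_b-P_a]+C(t_b-t_a)\le C.\tag{4.7}
$$
In particular $\omega_i\le C$. Differentiating (4.3) gives
$$
\begin{aligned}
\nabla^2j_1(v_i)z^v_i&=-\xi^\mu g^v-(B^v)^\top\mathbb E_i[P_{i+1}\xi_{i+1}],\\
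(I+D^*\bar P_iD)z^w_i&=-\xi^\mu g^w-(B^w)^\top\mathbb E_i[P_{i+1}\xi_{i+1}]-D^*\big(\mathbb E_i[R_{i+1}\xi_{i+1}]\sigma_i\big).
\end{aligned}\tag{4.8}
$$
The first equation gives $|z_i^v|\le C|\xi_i|$, so the feedback $v_i(x)$ is uniformly Lipschitz. Moreover, either $B^w=0$, or (4.4) shows that the $y$-part of $p_i$ is bounded. In both cases (4.3) gives $|w_i|+|\sigma_i|\le C$.

We next use Stein's inequality [14]. For $1<q<\infty$ and arbitrary random vectors $f_i$, it states that $\|(\sum|\mathbb E_if_i|^2)^{1/2}\|_q\le C_q\|(\sum|f_i|^2)^{1/2}\|_q$.

**Lemma 4.3.** Let $\mathcal A$ be a Hessian of $L_M$ on $U_M$, or an average of such Hessians. Let $\mathcal P$ be the projection onto $U_M$ or $U_N$. Both operators are bounded in $\mathcal H^q$ for $1<q<\infty$. There is a fixed $q_0>2$ such that
$$
\|z\|_{\mathcal H^{q_0}}\le C\|\mathcal P\mathcal Az\|_{\mathcal H^{q_0}}\qquad\text{whenever }z=\mathcal Pz .
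$$
The statement for $U_M$ also holds, uniformly, for the scheme started at $(t_a,x)$.

*Proof.* Stein's inequality bounds $\mathcal P$ on $L^q(\Omega;L^2(0,T))$. By the Burkholder–Davis–Gundy inequality, the state response to $z$ has maximum of size $C\|z\|_{\mathcal H^q}$ in $L^q$. Thus $|(\mathcal Az,z')|\le C\|z\|_{\mathcal H^q}\|z'\|_{\mathcal H^{q'}}$ for conjugate exponents, and $\mathcal A$ is bounded by duality.

The operator $\mathcal A$ is symmetric and $C_2I\le\mathcal A\le CI$. For a small fixed $\rho$, the operator $\mathcal T=\mathcal P(I-\rho\mathcal A)\mathcal P$ has norm at most $1-\rho C_2$ when $q=2$, and at most $C$ when $q=4$. By the Riesz–Thorin theorem its norm is uniformly below $1$ for some $q_0>2$. Finally, $z=\rho\sum_{r\ge0}\mathcal T^r\mathcal P\mathcal Az$. ∎

**Lemma 4.4.** Uniformly in $(a,x,\xi_a)$, the variables $\sum_i\omega_i$ and $\max_i|\xi_i|$ have bounded moments of all orders, and $\xi$ is regular.

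*Proof.* **Step 1.** The normal equation of (4.6) is $\mathcal Az=f$, where $|(f,z')|\le C\|z'\|_{\mathcal H^{q_0'}}$ because the solution of (4.5) with zero input is bounded. Lemma 4.3 gives
$$
\|z\|_{\mathcal H^{q_0}}+\big\|\max_i|\xi_i|\big\|_{q_0}\le C.\tag{4.9}
$$
Integrating along a segment, we see that trajectories started from $x$ and $x'$ satisfy $\|x_i-x_i'\|_2+\|v_i-v_i'\|_2\le C|x-x'|$.

Let $r=q_0/(q_0-2)$. The Hessians in (4.6) are bounded and $\theta$-Hölder, so along these two trajectories they differ by at most $C|x-x'|^{\theta/r}$ in $L^r$. The differences act only on $(\xi_i,z_i^v)$. Insert the minimizer for $x$ into the form for $x'$, and conversely. Hölder's inequality and (4.9) yield
$$
|\nabla^2V_a(x)-\nabla^2V_a(x')|\le C|x-x'|^{\theta/r}.\tag{4.10}
$$

**Step 2.** Let $s=t_b-t_a$ and $\gamma=\theta/(2r)$. Let $x^\circ$ solve the closed-loop scheme from $(t_a,x)$ with the noise and $w$ removed. The remaining drift is Lipschitz and the removed coefficients are bounded, so $\mathbb E|x_b-x_b^\circ|^2\le Cs$. By (4.10), the deterministic matrix $P^\circ=\nabla^2V_b(x_b^\circ)\ge0$ satisfies $\|P_b-P^\circ\|_r\le Cs^\gamma$.

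By (4.5) and (4.9), $|\mathbb E\xi_b-\xi_a|\le C\sqrt s$. Using $\nabla^2\ell_i\ge0$, then (4.9) and Jensen's inequality, we obtain
$$
P_a[\xi_a,\xi_a]\ge\mathbb EP_b[\xi_b,\xi_b]\ge P^\circ[\mathbb E\xi_b,\mathbb E\xi_b]-Cs^\gamma\ge P^\circ[\xi_a,\xi_a]-Cs^\gamma .
$$
Hence $\mathbb E_aP_b-P_a\le Cs^\gamma I$, and (4.7) improves to
$$
\mathbb E_a\sum_{a\le i<b}\omega_i\le C(t_b-t_a)^\gamma.\tag{4.11}
$$

**Step 3.** Given $\beta>0$, choose $s$ with $C\beta s^\gamma\le\frac12$. By (4.11) and Lemma 4.1(d), the conditional expectation of $\exp(\beta\sum\omega_i)$ over a block of length at most $s$ is at most $2$. Multiplying over blocks gives $\mathbb E\exp(\beta\sum_i\omega_i)\le C_\beta$. If $\tau>s$, the same bound follows from $\omega_i\le C$.

The increment in (4.5) has conditional mean at most $C\omega_i|\xi_i|$. Its conditional moments of order $l\ge2$ are at most $C_l\omega_i|\xi_i|^l$. By Taylor's formula, for $q\ge2$ the sequence
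$$
|\xi_i|^q\exp\Big(-C_q\sum_{l<i}\omega_l\Big)
$$
is a nonnegative supermartingale. The maximal inequality bounds the expectation of the square root of its maximum. Cauchy–Schwarz then gives $\mathbb E\max_i|\xi_i|^{q/4}\le C_q$, for every $q$. Since $d_i(\xi)\le C\omega_i|\xi_i|$, Lemma 4.1(b) shows that $\xi$ is regular. ∎

**Lemma 4.5.** For the scheme started at $x_0=(y^0,\mu^*)$, the sequence $z$ is $\Lambda$-regular.

*Proof.* Differentiate (4.1). The derivative of $K_i$ drops out because $K_i\xi$ is the minimizer, so
$$
R_i[\xi_i,\xi_i,\xi_i]=\tau\nabla^3\ell_i[(\xi_i,z_i)^{\otimes3}]+\mathbb E_iR_{i+1}[\xi_{i+1},\xi_{i+1},\xi_{i+1}].\tag{4.12}
$$
Only $h$ and $j_1$ contribute to the first term on the right, which is thus at most $C\tau\Lambda|\xi_i|^3$. Iterating from any starting point and using Lemma 4.4 gives $|R_i|\le C\Lambda$.

Now insert (4.5) into (4.12), with $\xi_i$ an arbitrary unit vector. In the term $3\,\mathbb E_iR_{i+1}[\xi_i,\xi_i,(Dz_i^w)\Delta W_i]$ we may replace $R_{i+1}$ by $R_{i+1}-\bar R_i$. Every other term containing the increment is $O(\Lambda\omega_i)$. A symmetric tensor is controlled by its cubic form, so
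$$
d_i(R)\le C\big(\Lambda\omega_i+\sqrt{\omega_i}\,s_i(R)\big).
$$
By (4.7) and Cauchy–Schwarz, Lemma 4.1(e) applies to $R/\Lambda$.

In the same way,
$$
|\mathbb E_i[R_{i+1}\xi_{i+1}]-\bar R_i\xi_i|\le C\big(\Lambda\omega_i+\sqrt{\omega_i}\,s_i(R)\big)|\xi_i| .
$$
The sum of the right side over $i$ has $L^q$ norm at most $C_q\Lambda$. By Lemmas 4.1(a) and 4.4, $\mathbb E_i[R_{i+1}\xi_{i+1}]$ is $\Lambda$-regular. The same argument, with Lemma 4.2, shows that $\mathbb E_i[P_{i+1}\xi_{i+1}]$ is regular.

Finally, $\nabla^2j_1(v_i)^{-1}$ is $\Lambda$-regular, while $(I+D^*\bar P_iD)^{-1}$, $\sigma_i$, $B(t_i)$ and $g(t_i)$ are regular. When (4.8) is solved for $z$, each product contains at most one factor that is only $\Lambda$-regular. ∎

### 4.3 Error estimates

**Theorem 4.6.** Under Assumption 2.1, for all large $N$,
$$
|\mu^N-\mu^*|\le CN^{-1/2}.
$$
If Assumption 2.2 also holds with exponent $\theta\in(0,1]$, then
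$$
|\mu^N-\mu^*|\le CN^{-(1+\theta)/2}.
$$
None of these exponents can be increased in its class.

*Proof.* **Step 1.** Let $u$ and $u+e$ minimize $L_M$ over $U_M$ and $U_N$, respectively. Let $g_M$ be the step function with values $g(t_i)$. We claim that
$$
|(g_M,e)|\le C\lambda^{1+\theta}.\tag{4.13}
$$
Put $\mathcal A=L_M''(u)$ and $\mathcal A_1=\int_0^1L_M''(u+se)\,ds$, and let $\mathcal P$ project onto $U_N$. Optimality gives $\mathcal P\mathcal A_1e=0$. The element $u+e-\hat u$ of $U_N$ therefore satisfies
$$
\mathcal P\mathcal A_1(u+e-\hat u)=\mathcal P\mathcal A_1(u-\hat u).\tag{4.14}
$$
Coercivity and Lemmas 4.1(c) and 4.2 give $\|e\|\le C\lambda$. This proves (4.13) for $\theta=0$.

**Step 2.** Let $\theta>0$. Lemma 4.3 and (4.14) give $\|e\|_{\mathcal H^{q_0}}\le C\lambda$. Take $\xi_0=(0,1)$ in (4.5). Then $z$ is the derivative of $u$ in $\mu$, so $\mathcal Az=-g_M$. Since $\hat z\in U_N$,
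$$
-(g_M,e)=(\mathcal A_1e,z-\hat z)+\big((\mathcal A-\mathcal A_1)e,z\big).
$$
By Lemmas 4.1(c) and 4.5, the first term is at most $C\lambda\cdot\Lambda\lambda=C\lambda^{1+\theta}$ in absolute value.

Let $\Delta y$ be the state response to $e$. The quadratic cost of $w$ cancels in $\mathcal A-\mathcal A_1$, and $|z_i^v|\le C|\xi_i|$. The second term is therefore bounded by
$$
C\,\mathbb E\Big[\max_i|\xi_i|\Big(\max_i|\Delta y_i|^{1+\theta}+\int_0^T|e|^{1+\theta}dt\Big)\Big]\le C\|e\|_{\mathcal H^{q_0}}^{1+\theta}.
$$
Here we used $1+\theta\le2<q_0$ and Lemma 4.4. This proves (4.13).

**Step 3.** By the standard mean-square estimate for the Euler method, $L_M$ differs on $U_M$ from $J+\mu^*G$ by a constant plus $O(\sqrt\tau(1+\|u\|^2))$. The spaces $U_M$ increase and have dense union in $\mathcal U$. By strong convexity, as $M\to\infty$, the controls $u$ and $u+e$ converge to the minimizers of $J+\mu^*G$ over $\mathcal U$ and $U_N$.

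Removing the smoothing changes $J'$ uniformly by at most $C\lambda^{1+\theta}$, and so moves each minimizer by at most $C\lambda^{1+\theta}$. For the original costs, (4.13) thus gives $|(g,\tilde u-u^*)|\le C\lambda^{1+\theta}$. Since $\|\mathcal Pg\|\to\|g\|>0$, Lemma 2.1 proves both estimates. Their sharpness follows from Lemma 3.3 and Theorem 3.5. ∎

## 5 Conclusion

For feedback controls, the worst-case order of the multiplier is exactly $1/2$ under Assumption 2.1, and exactly $(1+\theta)/2$ when Assumption 2.2 is added. Adaptive grids do not improve either order. In the second class, the first order observed in [1] holds for costs with Lipschitz Hessians and can fail for every smaller Hölder exponent. The theorems of [1] on deterministic controls are unaffected.

Two cases remain open. Our examples use three states and degenerate noise, so they do not decide the order for scalar problems. For $\theta>0$ we have not proved the upper bound outside Assumption 2.2, in particular when the diffusion depends on the state.
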